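# The Price of Bayesian Prediction under General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian forecaster fixes a prior over a class of stochastic processes and responds optimally to the resulting predictive distribution. Under logarithmic loss, Ryabko showed that this commitment is cheap: for any class and any competing predictor, some prior has regret $O(\log n)$ on every process in the class, at every time $n$. He asked what happens under other losses. We answer this question for finite alphabets. For every loss, the worst-case regret of the best prior over $N$ rounds is within absolute constant factors of one quantity, the *Jensen coefficient*, which compares the entropy of the loss with Shannon entropy at resolution $1/N$. As $N$ grows, this regret converges to exactly the reciprocal of Vovk's mixability constant. When one prior must serve all horizons, mixable losses pay an unavoidable but arbitrarily slowly diverging surcharge. The zero-one loss instead obeys a law of the iterated logarithm, with sharp rate $\sqrt{2n\log\log n}$.

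## 1 Introduction

In sequential prediction, a learner observes letters $x_1,x_2,\dots$ drawn from an unknown process $\mu$ and acts before each letter is revealed. It knows only that $\mu$ belongs to a class $\mathcal C$. A prediction strategy can be justified in two ways:

- *On average over a prior.* The learner puts a prior on $\mathcal C$ and best-responds to its predictive distribution. This is optimal at all times when $\mu$ is drawn from the prior.
- *Model by model.* The learner uses any strategy it likes and proves a guarantee for each $\mu\in\mathcal C$.

The first justification does not imply the second, since even natural priors can be inconsistent (Diaconis and Freedman, 1986). One may still hope that *some* prior is good for every model. For a single time $n$, this is the content of the complete class theorem (Wald, 1950). However, that theorem produces a different prior for each $n$, and a forecaster has to choose one.

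Ryabko (2010, 2017, 2018) studied this problem under logarithmic loss, with no assumptions on $\mathcal C$. He proved that every predictor is matched by a Bayesian one up to an additive $8\log n+O(\log\log n)$, and posed the extension to general losses as an open problem (Ryabko, 2018, final section; 2020, Chapter 1). His proof builds a prior for each $n$ and averages these priors. Averaging works because a mixture has logarithmic loss within $\log(1/w)$ of each component of weight $w$. This property is specific to the logarithm, so the argument does not extend even to the Brier or zero-one loss.

> *Under a general loss, how much can a forecaster lose by being Bayesian, if it chooses its prior as well as possible?*

### 1.1 Our Results

We call this quantity the *price* of Bayesian prediction, and we determine it in terms of a curvature parameter $\kappa_N$ of the loss.

1. We show (Section 3) that for every loss and every $N\ge3$, the price over $N$ rounds lies between $\kappa_N/48$ and $11\kappa_N$. For example, it is $\Theta(\sqrt N)$ for the zero-one loss.
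2. We show (Section 4) that the price converges to exactly $1/\eta^\star$, where $\eta^\star$ is the mixability constant. Thus the price is bounded if and only if the loss is mixable.

We then consider priors that do not depend on the horizon (Section 5).

1. For a mixable loss, a regret bound $r_n$ with $\inf_n r_n>1/\eta^\star$ is always achievable if and only if $r_n\to\infty$.
2. For a loss with values in $[0,1]$, regret $(1+o(1))\sqrt{2n\log\log n}$ is always achievable. For the zero-one loss this is optimal, including the constant.

**Notation.** Logarithms are natural, and $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$. We write $\langle p,a\rangle=\sum_xp_xa_x$, with $0\cdot\infty=0$. For a process $\mu$ and a finite word $u$, $\mu(u)$ is the probability of the prefix $u$. The relative entropy between the laws of the first $n$ letters is $\mathrm{KL}_n(\mu\|\nu)$.

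## 2 Background: Losses, Bayes Strategies, and Curvature

### 2.1 Losses

Let $\mathcal X$ be a finite alphabet. We identify an action with its vector of losses, so a *loss* is a set $\mathcal A\subseteq[0,\infty]^{\mathcal X}$, and action $a$ costs $a_x$ on letter $x$.

**Assumptions.** The set $\mathcal A$ is compact and contains a vector with finite entries. For all $a,b\in\mathcal A$ and $s\in(0,1)$, some $c\in\mathcal A$ satisfies $c\le sa+(1-s)b$.

These assumptions cover the logarithmic and Brier losses. They also cover every finite decision problem with randomized actions, such as the zero-one loss $\{(b,1-b):b\in[0,1]\}$.

The *entropy* of the loss is the bounded concave function $H(p)=\min_{a\in\mathcal A}\langle p,a\rangle$. A minimizer is a *Bayes act* for $p$, and $\langle p,a\rangle-H(p)\ge0$ is the *excess risk* of $a$. We exclude the trivial case in which $H$ is affine.

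### 2.2 Bayes Strategies and Their Price

A *strategy* maps finite words to actions. For a strategy $\sigma$ and a competing strategy $\rho$, define

$$
L_n(\mu,\sigma)=\mathbb E_\mu\sum_{t=1}^n\sigma(x_{<t})_{x_t},\qquad \mathrm{Reg}_n(\mu)=L_n(\mu,\sigma)-L_n(\mu,\rho).
$$

The regret is $-\infty$ if $L_n(\mu,\rho)=\infty$.

We say that $\sigma$ is *Bayes for a process $\nu$* if $\sigma(u)$ is a Bayes act for $\nu(\cdot\mid u)$ whenever $\nu(u)>0$. A *class* $\mathcal C$ is any nonempty set of probability measures on $\mathcal X^{\mathbb N}$. A strategy is *Bayes over $\mathcal C$* if it is Bayes for a countable mixture of members of $\mathcal C$. The mixture weights are the prior.

**Definition 1 (Price).** The price of Bayesian prediction over $N$ rounds is

$$
\mathsf{Price}_N=\sup_{\mathcal C,\rho}\ \inf_{\sigma\text{ Bayes over }\mathcal C}\ \sup_{\mu\in\mathcal C,\ n\le N}\mathrm{Reg}_n(\mu).
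$$

All our lower bounds use countable classes, so they apply to arbitrary priors. They also allow arbitrary tie-breaking between Bayes acts.

### 2.3 The Jensen Coefficient

For a concave function $G$ on $\Delta(\mathcal X)$, the Jensen gap (Burbea and Rao, 1982) is

$$
J_G(p,q)=G\Big(\frac{p+q}2\Big)-\frac{G(p)+G(q)}2.
$$

For Shannon entropy $S$, this is the Jensen–Shannon divergence $\mathrm{JS}=J_S$.

**Definition 2 (Jensen coefficient).** For $N\in\mathbb N\cup\{\infty\}$,

$$
\kappa_N=\sup_{p\ne q}\frac{J_H(p,q)}{\mathrm{JS}(p,q)+1/N}.
$$

The numerator is the cost per round of not knowing whether the letters follow $p$ or $q$. The reciprocal of the denominator is roughly the number of rounds for which this uncertainty lasts, capped at $N$. Directly from the definition, $0<\kappa_N\uparrow\kappa_\infty$ and $\kappa_{2N}\le2\kappa_N$.

A loss is *$\eta$-mixable* (Vovk, 1998) if, for all $b^1,\dots,b^k\in\mathcal A$ and all probability weights $w_i$, some $a\in\mathcal A$ satisfies $e^{-\eta a_x}\ge\sum_iw_ie^{-\eta b^i_x}$ for every $x$. Let $\eta^\star$ be the supremum of such $\eta>0$, or zero if there is none.

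**Proposition 1.** $\kappa_\infty=1/\eta^\star$.

For smooth proper losses, this is the curvature characterization of van Erven, Reid and Williamson (2012). Appendix A gives a proof under our assumptions.

## 3 Curvature Determines the Price

### 3.1 Main Result

**Theorem 1.** For every loss and every $N\ge3$,

$$
\frac{\kappa_N}{48}\le\mathsf{Price}_N\le11\,\kappa_N.
$$

We note three features of this result.

- The constants do not depend on the loss or the alphabet. The loss may be unbounded, and its Bayes acts may be discontinuous.
- The upper bound requires nothing of $\mathcal C$. In particular, it holds for classes in which no strategy can learn the true process.
- The lower bound uses two models. Up to a constant factor, arbitrary classes are no harder than classes of size two.

The table below combines Theorem 1 with the exact limit from Section 4. The coefficients are computed in Appendix A.

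| Loss | $\mathsf{Price}_N$ |
|---|---|
| Logarithmic | tends to $1$ |
| Brier, on any finite alphabet | tends to $1$ |
| Any loss with values in $[0,1]$ | $O(\sqrt N)$ |
| Zero-one | $\Theta(\sqrt N)$ |
| Binary Tsallis of order $\alpha\in(0,1)$ | $\Theta(N^{1-\alpha})$ |

### 3.2 Proof of the Upper Bound: Why Does a Good Prior Exist?

The proof has two steps. First, we choose the prior so that no model is much worse for the Bayes strategy than the mixture itself. Second, we bound the regret when the data are drawn from the mixture.

**Preliminaries.** Different models can be at their worst at different times. We therefore work with the running maximum

$$
F_N=\max_{0\le n\le N}\sum_{t=1}^n\xi_t,\qquad \xi_t=\sigma(x_{<t})_{x_t}-\rho(x_{<t})_{x_t}.
$$

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $y$ with probability at most $1/y$. We also use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of $\mathbb R^{\mathbb N}$ has a fixed point.

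**From the mixture to every model.** We state the first step for a sequence of horizons, which will be needed in Section 5.

**Lemma 1.** Fix $\mathcal C$ and $\rho$. Let $N_j\to\infty$ be positive integers, let $w_j>0$ sum to one, and let $\varepsilon_j>0$. There are finite mixtures $\nu_j$ of members of $\mathcal C$, and a Bayes strategy $\sigma$ for $\nu=\sum_jw_j\nu_j$, such that for all $j$, all $\mu\in\mathcal C$ and all $n\le N_j$,

$$
\mathrm{Reg}_n(\mu)\le\mathbb E_\mu F_{N_j}\le(1+\varepsilon_j)\,\mathbb E_{\nu_j}F_{N_j}.
$$

**Proof.** Call a word *possible* if it has positive probability under some member of $\mathcal C$. For each $j$, choose a finite mixture $v_j$ of members of $\mathcal C$ that gives probability at least some $\beta_j>0$ to every possible word of length $N_j$.

The marginals of $\mathcal C$ on $\mathcal X^{N_j}$ form a bounded subset of a Euclidean space. Choose a finite set $\mathcal C_j\subseteq\mathcal C$ whose marginals form an $\varepsilon_j\beta_j$-net in the supremum norm. Then every $\mu\in\mathcal C$ has some $\mu'\in\mathcal C_j$ with

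$$
\mu\le\mu'+\varepsilon_jv_j\quad\text{on }\mathcal X^{N_j}.\tag{1}
$$

For $Q=(Q_j)_j$ with $Q_j\in\Delta(\mathcal C_j)$, set

$$
\nu_j^Q=\frac{\sum_{\mu\in\mathcal C_j}Q_j(\mu)\,\mu+\varepsilon_jv_j}{1+\varepsilon_j},\qquad\nu^Q=\sum_jw_j\nu^Q_j.
$$

For a possible word $u$, let $\mathcal X_u$ be the set of letters $x$ for which $ux$ is possible. Because of the terms $v_j$, there is $\gamma_u>0$ such that $\nu^Q(ux)\ge\gamma_u$ for all $Q$ and all $x\in\mathcal X_u$. Hence every Bayes act for $\nu^Q(\cdot\mid u)$ is bounded on $\mathcal X_u$ by $K_u=\sup H/\gamma_u$. Define

$$
Z_u=\big\{z\in[0,K_u]^{\mathcal X_u}:\ z\ge a\text{ on }\mathcal X_u\text{ for some }a\in\mathcal A\big\}.
$$

This set is compact and convex, and it contains the restriction of every such Bayes act.

Given $z=(z_u)_u\in\prod_uZ_u$, define $F_N^z$ on possible words as we defined $F_N$, with $z_u$ in place of $\sigma(u)$. It is finite, nonnegative and continuous in $z$. Let $g_j(z)$ be the vector $(\mathbb E_\mu F^z_{N_j})_{\mu\in\mathcal C_j}$. With $\Pi$ denoting Euclidean projection, consider the map

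$$
Q_j\mapsto\Pi_{\Delta(\mathcal C_j)}\big(Q_j+g_j(z)\big),\qquad z_u\mapsto\Pi_{Z_u}\big(z_u-(\nu^Q(ux))_{x\in\mathcal X_u}\big).
$$

This is a self-map of $\prod_j\Delta(\mathcal C_j)\times\prod_uZ_u$. It is continuous in the product topology, since the series defining $\nu^Q(ux)$ converges uniformly in $Q$. Let $(Q,z)$ be a fixed point, and put $\nu_j=\nu_j^Q$ and $\nu=\nu^Q$. Recall that $y=\Pi_K(y+g)$ holds exactly when $y$ maximizes $\langle g,\cdot\rangle$ over $K$.

Thus $z_u$ minimizes $\langle p,\cdot\rangle$ over $Z_u$ for $p=\nu(\cdot\mid u)$, and so $\langle p,z_u\rangle\le H(p)$. Take $a\in\mathcal A$ with $a\le z_u$ on $\mathcal X_u$. Since $p$ has support $\mathcal X_u$, the action $a$ is a Bayes act and agrees with $z_u$ on $\mathcal X_u$. Setting $\sigma(u)=a$ defines a Bayes strategy with $F_N=F_N^z$ on possible words.

Similarly, $Q_j$ is supported on the maximizers of $\mathbb E_\mu F_{N_j}$ over $\mathcal C_j$. By (1), every $\mu\in\mathcal C$ therefore satisfies

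$$
\mathbb E_\mu F_{N_j}\le\sum_{\mu'\in\mathcal C_j}Q_j(\mu')\,\mathbb E_{\mu'}F_{N_j}+\varepsilon_j\mathbb E_{v_j}F_{N_j}=(1+\varepsilon_j)\,\mathbb E_{\nu_j}F_{N_j}.
$$

The first inequality in the lemma follows from the definition of $F_{N_j}$. ∎

**Bounding the maximum using curvature.** Under $\nu$, each $\xi_t$ has nonpositive conditional mean. The next lemma, proved in Appendix B, shows that it also satisfies an exponential moment bound once a small part is removed.

**Lemma 2.** Let $a$ be a Bayes act for $p$, let $b\in\mathcal A$, and let $\xi=a-b$ on the support of $p$.

(a) For finite $N$, one can write $\xi=\xi'+\xi''$ with $\xi''\ge0$, $\ \mathbb E_p\xi''\le8\kappa_N/N$, and $\mathbb E_p\,e^{\xi'/(3\kappa_N)}\le1$.

(b) If $\kappa_\infty\le\lambda<\infty$, then $\mathbb E_p\,e^{\xi/\lambda}\le1$.

Let $\sigma$ be Bayes for $\nu$, and apply part (a) at every history. Then $\exp\big(\sum_{t\le n}\xi'_t/(3\kappa_N)\big)$ is a supermartingale under $\nu$. Integrating Ville's inequality shows that the running maximum of $\sum_t\xi'_t$ has mean at most $3\kappa_N$. Hence

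$$
\mathbb E_\nu F_N\le3\kappa_N+\sum_{t\le N}\mathbb E_\nu\xi_t''\le11\kappa_N.\tag{2}
$$

Now apply Lemma 1 with $N_1=N$, $w_1=1-\varepsilon$ and $\varepsilon_1=\varepsilon$. Since $\nu_1\le\nu/w_1$ and $F_N\ge0$, all $\mu\in\mathcal C$ and $n\le N$ satisfy

$$
\mathrm{Reg}_n(\mu)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathbb E_\nu F_N.\tag{3}
$$

Combining (2) with (3) and letting $\varepsilon\to0$ proves the upper bound. ∎

### 3.3 Proof of the Lower Bound: Two Models Suffice

We present the same estimation task either early or late. A Bayesian treats the two occasions almost identically, whereas the competitor can favor one model on the late occasion.

**A two-point task.** Fix $p\ne q$, and let $m=\lfloor(N-1)/2\rfloor\ge N/4$. For an $m$-round strategy $\tau$, let $E_p(\tau)$ be its total expected excess risk on i.i.d. letters from $p$, and define $E_q(\tau)$ likewise. Let $\tau_0$ minimize $E_p+E_q$, and denote the minimum by $2B<\infty$. Exchanging $p$ and $q$ if needed, assume $E_q(\tau_0)\ge B$.

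We bound $B$ by Le Cam's method. For any action, the excess risks under $p$ and $q$ sum to at least $2J_H(p,q)$. Let $\beta=\sum_x\sqrt{p_xq_x}$. The inequality $\sum\min(P,P')\ge\frac12\big(\sum\sqrt{PP'}\big)^2$, applied to the two laws of the first $t$ letters, gives

$$
B\ge\frac{J_H(p,q)}2\sum_{t=0}^{m-1}\beta^{2t}\ge\frac{J_H(p,q)}{2\,(1-\beta^2+1/m)}.
$$

The second step uses $(1-y)^m\le1/(1+my)$ for $y=1-\beta^2$. From $\mathrm{KL}(r\|r')\ge\|\sqrt r-\sqrt{r'}\|_2^2$ and the triangle inequality, we have $1-\beta^2\le\|\sqrt p-\sqrt q\|_2^2\le4\,\mathrm{JS}(p,q)$. Therefore

$$
B\ge\frac{J_H(p,q)}{8\,(\mathrm{JS}(p,q)+1/N)}.\tag{4}
$$

**The class.** Let $\mathcal C=\{\mu_p,\mu_q\}$. The first letter takes one of two values, called *early* and *late*. It is early with probability $\frac12-\varepsilon$ under $\mu_p$ and with probability $\frac12$ under $\mu_q$.

The task occupies rounds $2,\dots,m+1$ in the early case, and rounds $m+2,\dots,2m+1$ in the late case. Its letters are i.i.d. from $p$ under $\mu_p$ and from $q$ under $\mu_q$. All other rounds show a fixed letter.

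The competitor $\rho$ runs $\tau_0$ in the early task. In every other round it plays a Bayes act for the conditional law under $\mu_q$. Under $\mu_p$, its excess risk in the first round is some $\delta_\varepsilon$. We have $\delta_\varepsilon\to0$ as $\varepsilon\to0$, since a concave function is continuous in the interior of a segment.

**Regret of a Bayes strategy.** Take a Bayes strategy whose prior gives weight $w$ to $\mu_p$. Let $\tau_1$ and $\tau_2$ describe its behavior in the early and late tasks. If $R$ is its largest regret over both models and all $n\le N$, then

$$
R\ge\mathrm{Reg}_{m+1}(\mu_p)\ge(\tfrac12-\varepsilon)\big(E_p(\tau_1)-E_p(\tau_0)\big)-\delta_\varepsilon,\tag{5}
$$

$$
R\ge\mathrm{Reg}_{2m+1}(\mu_q)\ge\tfrac12\big(E_q(\tau_1)-E_q(\tau_0)\big)+\tfrac12E_q(\tau_2).\tag{6}
$$

Suppose first that $w=1$. Then $E_p(\tau_1)=E_p(\tau_2)=0$, so the optimality of $\tau_0$ gives $E_q(\tau_i)\ge E_q(\tau_0)$ for $i=1,2$. By (6), $R\ge B/2$.

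Suppose next that $w<1$. We claim that $E_q(\tau_2)\ge E_q(\tau_1)$. For $w=0$, both sides vanish. For $0<w<1$, each $\tau_i$ minimizes $E_p+o_iE_q$, where $o_i$ denotes the posterior odds of $\mu_q$ at the start of the task. Adding the two optimality inequalities gives $(o_1-o_2)\big(E_q(\tau_1)-E_q(\tau_2)\big)\le0$. Since $o_1>o_2$, the claim follows.

Now (6) gives $E_q(\tau_1)-E_q(\tau_0)\le R-B/2$. Together with (5) and the optimality of $\tau_0$, this yields

$$
0\le\frac{R+\delta_\varepsilon}{1/2-\varepsilon}+R-\frac B2.
$$

Letting $\varepsilon\to0$, we obtain $\mathsf{Price}_N\ge B/6$. We conclude by applying (4) and taking the supremum over $p,q$. ∎

## 4 Mixability Gives the Exact Price

Theorem 1 shows that the price is bounded exactly for mixable losses. In the limit, the constant factors disappear.

**Theorem 2.** For every loss, $\ \lim_{N\to\infty}\mathsf{Price}_N=\sup_N\mathsf{Price}_N=\kappa_\infty=1/\eta^\star$.

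The lower bound has two ingredients, both proved in Appendix C. The first is a hard class of binary processes for logarithmic loss, which stays hard under small perturbations.

**Lemma 3.** For every $\delta>0$ there are an integer $M$, binary processes $\mu^n$ indexed by a subset of $\{1,\dots,M\}$, a binary process $\omega$, and a number $\zeta>0$ with the following property. Let $\nu$ be any mixture of the $\mu^n$. Let $\hat\mu^n$ and $\hat\nu$ be within total variation distance $\zeta$ of $\mu^n$ and $\nu$ on the first $M$ bits. Then for some index $n$,

$$
\mathrm{KL}_n(\hat\mu^n\|\hat\nu)-\mathrm{KL}_n(\mu^n\|\omega)\ge1-\delta.
$$

The second ingredient embeds logarithmic loss in any mixable loss. A *block channel* with times $0=t_0<t_1<\cdots$ generates the letters in rounds $t_{k-1}+1,\dots,t_k$ from a hidden bit $y_k$, using independent randomness for each $k$. We write $\tilde\mu$ for the output law when the hidden bits have law $\mu$.

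**Lemma 4.** Let $0<c<\kappa_\infty<\infty$, and let $\zeta,\delta>0$. There are a number $c_1>c$ and a block channel with the following properties.

(a) Each hidden bit can be decoded from its block with error probability at most $\zeta$, whatever its value.

(b) For all binary processes $\mu,\nu,\omega$, if $\sigma$ is Bayes for $\tilde\nu$ and $\rho$ is Bayes for $\tilde\omega$, then for every $n$,

$$
\mathrm{Reg}_n(\tilde\mu)\ge c_1\big(\mathrm{KL}_n(\tilde\mu\|\tilde\nu)-\mathrm{KL}_n(\tilde\mu\|\tilde\omega)\big)-\delta.
$$

**Proof of Theorem 2.** The price is nondecreasing in $N$. If $\kappa_\infty=\infty$, the claim follows from Theorem 1, so assume $\kappa_\infty<\infty$. By Lemma 2(b) and Ville's inequality, every Bayes strategy for a process $\nu$ satisfies

$$
\nu(F_N\ge y)\le e^{-y/\kappa_\infty}\qquad(y\ge0).\tag{7}
$$

Thus $\mathbb E_\nu F_N\le\kappa_\infty$, and (3) gives $\mathsf{Price}_N\le\kappa_\infty$.

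For the lower bound, fix $c\in(0,\kappa_\infty)$ and $\delta\in(0,1)$. Take the processes from Lemma 3, and take the channel from Lemma 4 with decoding error $\zeta/M$. Let $\mathcal C=\{\tilde\mu^n\}$, and let $\rho$ be Bayes for $\tilde\omega$.

Every mixture over $\mathcal C$ equals $\tilde\nu$ for a mixture $\nu$ of the $\mu^n$. Let $\hat\mu^n$ and $\hat\nu$ be the laws of the decoded bits under $\tilde\mu^n$ and $\tilde\nu$. They satisfy the hypothesis of Lemma 3. By data processing,

$$
\mathrm{KL}_{t_n}(\tilde\mu^n\|\tilde\nu)\ge\mathrm{KL}_n(\hat\mu^n\|\hat\nu),\qquad\mathrm{KL}_{t_n}(\tilde\mu^n\|\tilde\omega)\le\mathrm{KL}_n(\mu^n\|\omega).
$$

Hence $\mathsf{Price}_{t_M}\ge c(1-\delta)-\delta$. Let $\delta\to0$ and $c\to\kappa_\infty$. ∎

## 5 Can One Prior Serve Every Horizon?

So far the prior could depend on $N$. We now require one prior for the whole infinite sequence. Write $\mathrm{Reg}_n=\sup_{\mu\in\mathcal C}\mathrm{Reg}_n(\mu)$.

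**Theorem 3.** Fix a class $\mathcal C$ and a competitor $\rho$. Each of the following guarantees is achieved by some Bayes strategy over $\mathcal C$.

(i) For any loss, $\mathrm{Reg}_n\le44\,(2+\log_2n)^2\,\kappa_n$ for all $n$.

(ii) For a mixable loss and any given sequence $r_n\to\infty$ with $\inf_nr_n>\kappa_\infty$, $\ \mathrm{Reg}_n\le r_n$ for all $n$.

(iii) For a loss with values in $[0,1]$, $\ \limsup_n\mathrm{Reg}_n/\sqrt{2n\log\log n}\le1$.

**Proof.** In each case we apply Lemma 1, together with the change of measure $\nu_j\le\nu/w_j$.

(i) Take $N_j=2^j$, $w_j=1/(j(j+1))$ and $\varepsilon_j=1$. By (2), $\mathrm{Reg}_n\le22\,j(j+1)\kappa_{2^j}$ for $n\le2^j$. The least such $j\ge1$ satisfies $2^j\le2n$, and $\kappa_{2n}\le2\kappa_n$.

(ii) By (7),

$$
\mathbb E_{\nu_j}F_{N_j}\le\int_0^\infty\min\{1,e^{-y/\kappa_\infty}/w_j\}\,dy=\kappa_\infty\big(1+\log(1/w_j)\big).
$$

This bound does not depend on $N_j$. Take $\varepsilon_j=\varepsilon$, $w_1=1-\varepsilon$, and $w_j=\varepsilon2^{1-j}$ for $j\ge2$. Put $b_j=(1+\varepsilon)\kappa_\infty(1+\log(1/w_j))$. Choose $\varepsilon$ so small that $b_1\le\inf_nr_n$. Then choose increasing $N_j$ such that $r_n\ge b_{j+1}$ for all $n>N_j$. With $N_0=0$, every $n\in(N_{j-1},N_j]$ satisfies $\mathrm{Reg}_n\le b_j\le r_n$.

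(iii) Under $\nu$, the increments $\xi_t$ lie in $[-1,1]$ and have nonpositive conditional means. Hoeffding's lemma and Ville's inequality give $\nu(F_N\ge y)\le e^{-y^2/(2N)}$. Integrating as in (ii), we get $\mathbb E_{\nu_j}F_{N_j}^2\le2N_j(1+\log(1/w_j))$. Hence, for $n\le N_j$,

$$
\mathrm{Reg}_n\le(1+\varepsilon_j)\sqrt{2N_j\big(1+\log(1/w_j)\big)}.
$$

Take $N_j=\lceil e^{j/\log(j+2)}\rceil$, $\ w_j\propto1/(j\log^2(j+1))$ and $\varepsilon_j=1/j$. Then $N_j/N_{j-1}\to1$ and $\log(1/w_j)\sim\log\log N_j$, which proves the claim. ∎

The divergence of $r_n$ in (ii) and the rate in (iii) are both necessary.

**Theorem 4.**

(i) For every mixable loss, there are a countable class and a competitor such that every Bayes strategy has $\mathrm{Reg}_n\to\infty$.

(ii) For the binary zero-one loss, let the competitor always predict $1$. There is a countable class such that every Bayes strategy has

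$$
\limsup_{n\to\infty}\frac{\mathrm{Reg}_n}{\sqrt{2n\log\log n}}\ge1.
$$

The proof is in Appendix D. In part (ii), the $j$th model departs from a common baseline only during the $j$th of a sequence of growing epochs. Prior weights are summable, so infinitely many models have weight at most $1/j$. For these models, the posterior needs about $\log j\approx\log\log n$ nats of evidence before its prediction changes. Comparing with Theorem 1, not knowing the horizon costs a factor of order $\sqrt{\log\log n}$ under the zero-one loss.

## 6 Discussion

### 6.1 Related Work

**Optimality of Bayesian mixtures.** The closest work is that of Ryabko (2010, 2017, 2018, 2020), who introduced the question for arbitrary classes and treated logarithmic loss. For that loss, his $O(\log n)$ bound is improved by a special case of Theorem 3(ii). Our mixtures $v_j$ play the role of his regularizer, and Theorem 4(i) carries his example of eventually zero sequences over to all mixable losses. The assumption $\mu\in\mathcal C$ matters: without it, all priors can have linear regret to the class (Ryabko, 2016).

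**General losses.** Merhav and Feder (1998) and Hutter (2003) bound the excess risk of a Bayes strategy under bounded losses by $O\big(\sqrt{n\,\mathrm{KL}_n(\mu\|\nu)}\big)$. This compares the learner with a predictor that knows $\mu$, and it is linear when $\mathrm{KL}_n$ is linear. Our bounds remain sublinear for such classes. Grünwald and Dawid (2004) develop minimax theory for general entropies in a single round.

**Techniques.** Using a fixed point or minimax argument to transfer a property of correct forecasts to all outcomes goes back to Levin (1976) and Sandroni (2003). It also underlies defensive forecasting (Vovk, Takemura and Shafer, 2005). Lemma 1 applies this idea to mixtures over a given class, with one component for each horizon. The inequality in Lemma 2(b) is the central condition of van Erven et al. (2015), whose connection to mixability is known. Lemma 2(a) is a finite-horizon substitute that holds for every loss.

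### 6.2 Future Directions

- *Constructing the prior.* Our priors come from a fixed point theorem, and they depend on the loss and the competitor. For which classes can they be computed efficiently?
- *Infinite alphabets.* The constants in Theorem 1 do not involve $|\mathcal X|$, but Lemma 1 uses finiteness. Does the theorem extend to countable alphabets?
- *Exact constants without mixability.* For the zero-one loss, does $\mathsf{Price}_N/\sqrt N$ converge, and to what?

## References

- J. Burbea and C. R. Rao. On the convexity of some divergence measures based on entropy functions. *IEEE Trans. Inf. Theory*, 1982.
- P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Ann. Statist.*, 1986.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- T. van Erven, M. Reid and R. Williamson. Mixability is Bayes risk curvature relative to log loss. *JMLR*, 2012.
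- P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.
- M. Hutter. Convergence and loss bounds for Bayesian sequence prediction. *IEEE Trans. Inf. Theory*, 2003.
- L. Levin. Uniform tests of randomness. *Soviet Math. Dokl.*, 1976.
- N. Merhav and M. Feder. Universal prediction. *IEEE Trans. Inf. Theory*, 1998.
- D. Ryabko. On finding predictors for arbitrary families of processes. *JMLR*, 2010.
- D. Ryabko. Things Bayes can't do. *ALT*, 2016. arXiv:1610.08239.
- D. Ryabko. Universality of Bayesian mixture predictors. *ALT*, 2017. arXiv:1610.08249.
- D. Ryabko. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.
- D. Ryabko. *Universal Time-Series Forecasting with Mixture Predictors*. Springer, 2020. arXiv:2010.00297.
- A. Sandroni. The reproducible properties of correct forecasts. *Int. J. Game Theory*, 2003.
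- V. Vovk. A game of prediction with expert advice. *JCSS*, 1998.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## Appendix A: Proofs from Section 2

**Proof of Proposition 1.** We show that the loss is $\eta$-mixable if and only if $\kappa_\infty\le1/\eta$.

Suppose it is $\eta$-mixable. Let $a$ and $b$ be Bayes acts for $p$ and $q$, and let $c$ be the action obtained by mixing them with equal weights. Where $p_x+q_x>0$, put $\pi_x=p_x/(p_x+q_x)$. Jensen's inequality gives

$$
\eta c_x\le\eta\pi_xa_x+\eta(1-\pi_x)b_x+\pi_x\log(2\pi_x)+(1-\pi_x)\log\big(2(1-\pi_x)\big).
$$

Averaging under $(p+q)/2$ yields $\eta J_H(p,q)\le\mathrm{JS}(p,q)$.

Conversely, suppose $\kappa_\infty\le1/\eta$. Put $g_x=-\eta^{-1}\log\sum_iw_ie^{-\eta b^i_x}$ and $Y=\{x:g_x<\infty\}$. We need an action $a$ with $a\le g$ on $Y$, and we may assume $Y\neq\varnothing$.

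For any $p$ with support $Y$ and any Bayes act $a$ for $p$, Lemma 2(b) gives $\mathbb E_pe^{\eta(a-g)}\le1$. (The proof of that lemma does not use this proposition.) Hence $H(p)\le\langle p,g\rangle$.

The set $U=\{z\in\mathbb R^Y:z\ge a\text{ on }Y\text{ for some }a\in\mathcal A\}$ is nonempty, closed, convex and upward closed. If $g\notin U$, a nonnegative functional strictly separates $g$ from $U$. Since $U$ lies in the nonnegative orthant, we can perturb this functional to be strictly positive. After normalization, it is a distribution $p$ with support $Y$ and $\langle p,g\rangle<H(p)$, a contradiction. ∎

**Jensen coefficients of the examples.** For logarithmic loss, $H=S$ and $\kappa_\infty=1$. For the other losses we use Pinsker's inequality, which gives $\mathrm{JS}(p,q)\ge\|p-q\|_1^2/8$.

- *Brier loss.* Here $H(p)=1-\|p\|_2^2$, so $J_H=\|p-q\|_2^2/4\le\|p-q\|_1^2/8\le\mathrm{JS}$. The ratio tends to $1$ for $p,q=(\frac12\pm h,\frac12\mp h,0,\dots)$ as $h\to0$. Thus $\kappa_\infty=1$.
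- *Bounded losses.* For Bayes acts $a,b$ of $p,q$, we have $J_H\le\frac12\langle q-p,a-b\rangle\le\sqrt{2\,\mathrm{JS}}$. Thus $\kappa_N\le\sqrt{N/2}$.
- *Zero-one loss.* The pair $(\frac12\pm h,\frac12\mp h)$ has $J_H=h$ and $\mathrm{JS}\le4h^2$. Taking $h=1/(2\sqrt N)$ gives $\kappa_N\ge\sqrt N/4$.
- *Tsallis loss.* This is the proper loss with $H(p)=p_0^\alpha+p_1^\alpha-1$. By homogeneity, the Jensen gap of $t^\alpha$ at $s,t$ is $O\big((s-t)^2(s+t)^{\alpha-2}\big)$, and hence $O\big(((s-t)^2/(s+t))^\alpha\big)$. Since $\sum_x(p_x-q_x)^2/(p_x+q_x)=O(\mathrm{JS})$, we get $J_H=O(\mathrm{JS}^\alpha)$ and $\kappa_N=O(N^{1-\alpha})$. The pair $p_1=0$, $q_1=1/N$ attains this order.

## Appendix B: Proofs from Section 3

**Proof of Lemma 2.** We first bound the mean of $\xi$ under other distributions, then convert this bound into an exponential moment.

*Step 1: change of measure.* Let $r$ be a distribution supported within the support of $p$, and let $L=\max_xr_x/p_x\ge1$. Put $p(s)=p+s(r-p)$. Fix $s=2^{-K}\le1/L$ with $K\ge0$ an integer, so that $p(-s)$ is a distribution. For a concave function $G$, define

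$$
T_G=G(p)-G(r)+\frac{G(p)-G(p(-s))}{s}.
$$

We have $H(p(-s))\le\langle p(-s),a\rangle=H(p)-s\langle r-p,a\rangle$ and $\langle r,b\rangle\ge H(r)$. Therefore $\langle r,\xi\rangle\le T_H$.

The quantity $T_G$ is a positive combination of Jensen gaps:

$$
T_G=\sum_{k=1}^K2^kJ_G\big(p,p(2^{1-k})\big)+2^{K+1}J_G\big(p(-s),p(s)\big).
$$

To verify this, put $d_k=2^k\big(G(p)-G(p(2^{-k}))\big)$. The $k$th summand equals $d_{k-1}-d_k$, and the last term equals $d_K+(G(p)-G(p(-s)))/s$. The coefficients sum to at most $4/s$, so Definition 2 gives

$$
T_H\le\kappa_N\Big(T_S+\frac4{sN}\Big).
$$

For Shannon entropy, direct expansion gives $T_S=\mathrm{KL}(r\|p)+\mathrm{KL}(p(-s)\|p)/s$. Moreover,

$$
\mathrm{KL}(p(-s)\|p)\le s^2\chi^2(r\|p)\le2Ls^2\,\mathrm{KL}(r\|p),
$$

because $y\log y-y+1\ge(y-1)^2/(2L)$ on $[0,L]$. Hence

$$
\langle r,\xi\rangle\le\kappa_N\Big((1+2Ls)\,\mathrm{KL}(r\|p)+\frac4{sN}\Big).
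$$

For part (a), choose $s\in(1/(2L),1/L]$. For part (b), take $N=\infty$ and let $s\to0$. In both cases, every such $r$ satisfies

$$
\langle r,\xi\rangle\le\lambda\,\mathrm{KL}(r\|p)+\gamma\max_x\frac{r_x}{p_x},\tag{8}
$$

where $(\lambda,\gamma)=(3\kappa_N,8\kappa_N/N)$ in part (a), and $\gamma=0$ in part (b).

*Step 2: truncation.* The variable $\xi$ takes values in $[-\infty,\infty)$. If it is identically $-\infty$, the lemma is trivial. Otherwise, choose a real number $\theta\le\max\xi$ with $\mathbb E_p(\xi-\theta)_+=\gamma$. Set $\xi'=\min(\xi,\theta)$ and $\xi''=(\xi-\theta)_+$.

Let $Z=\mathbb E_pe^{\xi'/\lambda}$ and $r=p\,e^{\xi'/\lambda}/Z$. The ratio $r/p$ has maximum $L=e^{\theta/\lambda}/Z$, and it equals $L$ wherever $\xi''>0$. Thus

$$
\langle r,\xi\rangle=\langle r,\xi'\rangle+L\gamma=\lambda\,\mathrm{KL}(r\|p)+\lambda\log Z+L\gamma.
$$

Comparing with (8) gives $Z\le1$. This proves (a). It also proves (b), since $\xi'=\xi$ when $\gamma=0$. ∎

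## Appendix C: Proofs from Section 4

**Proof of Lemma 3.** Fix $\theta\in(0,1)$ and positive integers $k<M$. For $k<n\le M$, the process $\mu^n$ draws $u\in\{1,\dots,n\}$ with probabilities

$$
\pi_{n,1}=\theta^{n-1},\qquad\pi_{n,u}=(1-\theta)\theta^{n-u}\quad(u\ge2).
$$

It outputs ones in positions $u,\dots,n$ and zeros elsewhere. The process $\omega$ draws $u$ uniformly from $\{1,\dots,M\}$, and outputs zeros before position $u$ and ones from then on.

Let $\nu=\sum_mw_m\mu^m$. The word $0^{u-1}1^{n-u+1}$ has probability $\theta^{m-n}\pi_{n,u}$ under $\mu^m$ if $m\ge n$, and probability zero if $m<n$. Therefore

$$
\mathrm{KL}_n(\mu^n\|\nu)=-\log s_n,\qquad s_n=\sum_{m\ge n}w_m\theta^{m-n}.
$$

Since $\sum_ns_n\le1/(1-\theta)$, some index $n$ has $s_n\le1/((M-k)(1-\theta))$.

Let $\Gamma$ be geometric, with $\Pr(\Gamma=i)=(1-\theta)\theta^i$ for $i\ge0$. Under $\mu^n$, the variable $n-u$ has the law of $\min(\Gamma,n-1)$. Its entropy is at least $S(\min(\Gamma,k))$, so $\mathrm{KL}_n(\mu^n\|\omega)\le\log M-S(\min(\Gamma,k))$. For the chosen index,

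$$
\mathrm{KL}_n(\mu^n\|\nu)-\mathrm{KL}_n(\mu^n\|\omega)\ge\log\frac{(M-k)(1-\theta)}M+S(\min(\Gamma,k)).
$$

As $M\to\infty$ and then $k\to\infty$, the right side tends to $\theta\log(1/\theta)/(1-\theta)$. This in turn tends to $1$ as $\theta\to1$. Fix parameters for which the right side is at least $1-\delta/2$.

Suppose that no $\zeta>0$ has the stated property. Take counterexamples with $\zeta\to0$, and pass to a subsequence along which the mixture weights converge. Relative entropy on a finite set is jointly lower semicontinuous. The limiting mixture $\nu$ therefore satisfies $\mathrm{KL}_n(\mu^n\|\nu)-\mathrm{KL}_n(\mu^n\|\omega)\le1-\delta$ for every index $n$, a contradiction. ∎

**Proof of Lemma 4.**

*Step 1: a point of large curvature.* Choose $p,q$ with $J_H(p,q)>c\,\mathrm{JS}(p,q)$. For $s\in[0,1]$, put

$$
v=q-p,\qquad p(s)=p+sv,\qquad\phi(s)=-H(p(s)),\qquad\psi(s)=-S(p(s)).
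$$

As $s\downarrow0$, we have $J_H(p,p(s))\le\kappa_\infty\mathrm{JS}(p,p(s))\to0$. The left side tends to half the jump of $\phi$ at $0$, so $\phi$ is continuous at $0$. The same holds at $1$.

The function $\kappa_\infty\psi-\phi$ is thus continuous and midpoint convex, and hence convex. Since $\phi$ is also convex and $\psi$ is smooth on $(0,1)$, the derivative $\phi'$ exists and is locally Lipschitz there.

If $\phi''\le c\psi''$ held almost everywhere, then $c\psi-\phi$ would be convex on $[0,1]$. This contradicts the choice of $p,q$. So there is $s_0\in(0,1)$ at which $\phi''$ exists and $c_1:=\phi''(s_0)/\psi''(s_0)>c$.

Let $s,s'\in[s_0,s_0+h]\subset(0,1)$, and let $a$ be any Bayes act for $p(s')$. Then $-\langle v,a\rangle$ is a subgradient of $\phi$ at $s'$, so it equals $\phi'(s')$. The excess risk of $a$ under $p(s)$ is therefore

$$
\phi(s)-\phi(s')-(s-s')\phi'(s')=\tfrac12\phi''(s_0)(s-s')^2+o(h^2),
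$$

uniformly in $s,s'$ as $h\to0$. The same expansion holds for $\psi$, and consequently

$$
\langle p(s),a\rangle-H(p(s))=c_1\,\mathrm{KL}\big(p(s)\|p(s')\big)+o(h^2).\tag{9}
$$

*Step 2: the channel.* Pick a letter $x$ with $v_x\ne0$, and choose $A>0$ with $e^{-Av_x^2/2}\le\zeta$. Block $k$ consists of $m_k=\lceil A/h_k^2\rceil$ i.i.d. letters from $p(s_0+h_ky_k)$. Choose $h_k$ so small that $m_k$ times the error in (9) is at most $\delta2^{-k-1}$.

Thresholding the frequency of $x$ in the block proves (a), by Hoeffding's inequality.

For (b), note that all output laws give positive probability to the same words. In block $k$, each of their predictive distributions equals $p(s)$ for some $s\in[s_0,s_0+h_k]$. Apply (9) to $\sigma$ and to $\rho$ in every round, subtract, and use the chain rule for relative entropy. The errors sum to at most $\delta$. ∎

## Appendix D: Proofs from Section 5

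**Proof of Theorem 4(i).** Take the channel of Lemma 4 with $c=\kappa_\infty/2$, $\zeta=1/4$ and $\delta=1$. Let $\mathcal C$ consist of the output laws $\tilde\mu_y$ of the deterministic sequences $y$ with finitely many ones. Let $\omega$ be the law of fair coin flips, and let $\rho$ be Bayes for $\tilde\omega$. Consider a Bayes strategy for a mixture $\tilde\nu$ over $\mathcal C$.

Suppose round $n$ lies in block $k$. Draw $y_1,\dots,y_k$ uniformly, and set the remaining bits to zero. The average of $\tilde\mu_y$ then agrees with $\tilde\omega$ on the first $n$ letters. Also,

$$
\mathrm{KL}_n(\tilde\mu_y\|\tilde\nu)-\mathrm{KL}_n(\tilde\mu_y\|\tilde\omega)=\mathbb E_{\tilde\mu_y}\log\frac{\tilde\omega(x_{1:n})}{\tilde\nu(x_{1:n})}.
$$

Averaging Lemma 4(b) over $y$ therefore gives $\mathrm{Reg}_n\ge c_1\mathrm{KL}_n(\tilde\omega\|\tilde\nu)-1$.

By the strong law, the upper frequency of ones among the decoded bits is almost surely at most $1/4$ under each member of $\mathcal C$. Under $\tilde\omega$, it is almost surely at least $3/8$. Hence $\tilde\omega$ and $\tilde\nu$ are mutually singular, and $\mathrm{KL}_n(\tilde\omega\|\tilde\nu)\uparrow\infty$. ∎

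**Proof of Theorem 4(ii).**

*The class.* For $j\ge4$, epoch $j$ consists of the rounds in $((j-1)!,\,j!]$. Let $m_j$ be its length, and set

$$
\lambda_j=\log j,\qquad\varepsilon_j=\lambda_j^{-1/4},\qquad s_j=m_j^{-1/2},\qquad h_j=\sqrt{\frac{(1-\varepsilon_j)\lambda_j}{2m_j}}.
$$

Under the baseline $P$, the bits are independent. They are fair in the first six rounds and have mean $\frac12-s_j$ in epoch $j$. The process $P_j$ differs from $P$ only in epoch $j$, where its bits have mean $\frac12+h_j$. The class consists of

$$
\mu_j=\varepsilon_jP+(1-\varepsilon_j)P_j,\qquad j\ge4.
$$

Fix a prior $(w_j)$. Its mixture is $\nu=\alpha P+\sum_jw_j(1-\varepsilon_j)P_j$, where $\alpha=\sum_jw_j\varepsilon_j>0$. Since $\sum_jw_j=1$, we have $w_j\le1/j$ for infinitely many $j$. All limits below are taken along these $j$.

*The posterior reacts too slowly.* During epoch $j$, every component of $\nu$ other than $P_j$ predicts the mean $\frac12-s_j$. Hence the Bayes strategy predicts $0$ whenever the posterior odds of $P_j$ are below $s_j/h_j$. This threshold exceeds $\lambda_j^{-1/2}$.

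Let $\Lambda_t=\log\big(P_j(x_{1:t})/P(x_{1:t})\big)$. After $t$ rounds, the posterior odds of $P_j$ are at most $e^{\Lambda_t}/(\alpha j)$. So the strategy predicts $0$ throughout epoch $j$ on the event

$$
\max_{t\le j!}\Lambda_t\le\lambda_j-\tfrac12\log\lambda_j+\log\alpha.\tag{10}
$$

Under $P_j$, the process $\Lambda_t$ is zero before epoch $j$ and is a random walk with positive drift during it. Its final value has mean

$$
2m_j(h_j+s_j)^2\big(1+O(h_j^2+s_j^2)\big)=\lambda_j-\lambda_j^{3/4}+O\big(\sqrt{\lambda_j}\big)
$$

and variance $O(\lambda_j)$. By Kolmogorov's maximal inequality, (10) holds with probability $1-O(\lambda_j^{-1/2})$.

*The regret.* Under $P_j$, predicting $0$ in epoch $j$ has excess risk $2h_j$. The total expected excess risk of the Bayes strategy up to time $j!$ is therefore at least

$$
(1-o(1))\,2h_jm_j=(1-o(1))\sqrt{2m_j\lambda_j}.
$$

Under both $P$ and $P_j$, the total excess risk of the competitor up to time $j!$ is at most $\sum_{i\le j}2s_im_i=O(\sqrt{j!})$. Regret is linear in the process, so

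$$
\mathrm{Reg}_{j!}(\mu_j)\ge(1-\varepsilon_j)(1-o(1))\sqrt{2m_j\lambda_j}-O\big(\sqrt{j!}\big).
$$

For $n=j!$, we have $m_j\sim n$ and $\lambda_j\sim\log\log n$. The right side is thus $(1-o(1))\sqrt{2n\log\log n}$. ∎
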